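# Negative Margins in Nonparametric ν-Support Vector Regression: A 4/3 Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi et al. (2006) describe a version of ν-support vector regression in which the width of the tube is itself a kernel expansion. They observe that the fitted width can be negative, and expect this to disappear in large samples. We ask where the width is negative. For a Gaussian kernel and a penalty which is small relative to the sample size, the effect does not disappear. The width tends to $-\infty$ on a set of probability exactly $\nu/2$, and to $+\infty$ almost everywhere else. This set does not depend on the targets: it is the rejection region of a one-class support vector machine. We then study its geometry as the bandwidth $\sigma$ shrinks. In every dimension it penetrates the regions of highest input density, in a pattern of scale at most $\sigma^{4/3}$, which is finer than the kernel. Our main theorem shows that this exponent is exact. For uniform inputs on an interval, the set has $\Theta(\sigma^{-4/3})$ components.

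**Keywords:** support vector machines, kernel methods, quantile estimation, novelty detection, total positivity

## 1. Introduction

In ν-support vector regression (Schölkopf et al., 2000) one fits a tube which misses about a fraction $\nu$ of the data. For noise of varying size it is natural to learn the half-width of the tube, or *margin*, as a function $\varepsilon(x)$. Takeuchi et al. (2006, Appendix A) do this with a second kernel, as an alternative to estimating two quantiles separately. Hao (2010) proposes a program of the same form, with penalty weights proportional to the sample size.

### 1.1 Motivation

Nothing in this program forces $\varepsilon(x)\ge0$. Takeuchi et al. show an example in which the two boundaries of the tube change places, and regard it as a small sample effect. This raises the question of what the set $\{\varepsilon<0\}$ looks like when data are plentiful. We answer it in three steps.

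- The set converges to the rejection region $E_\sigma$ of a one-class support vector machine (SVM) trained on the inputs alone. Its probability tends to $\nu/2$ (Theorem 4).
- For narrow kernels $E_\sigma$ is not a region of low density. Where the input density is high, every ball of radius $C\sigma^{4/3}$ meets both $E_\sigma$ and its complement (Theorem 7).
- For uniform inputs on an interval, the number of components of $E_\sigma$ is of exact order $\sigma^{-4/3}$ (Theorem 10).

The last two results also describe the one-class SVM of Schölkopf et al. (2001) in its own right. The closest earlier work is that of Vert and Vert (2006). They prove that its normalized kernel expansion converges in $L^2$ to a truncated density as $\sigma\to0$, and they estimate level sets by thresholding below the plateau of that limit. The machine's own threshold lies on the plateau, where $L^2$ convergence does not determine the sign of the decision function. That sign is our subject.

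The limiting problem is an energy minimization under a density constraint, of the kind studied for the logarithmic kernel by Dragnev and Saff (1997). The exponent $4/3$ has appeared before in a different problem, the number of atoms in the optimal input of a Gaussian channel with amplitude bound $A$. There Mattingly et al. (2018) found growth like $A^{4/3}$ numerically, Abbott and Machta (2019) derived it heuristically, and Dytso et al. (2020) proved lower and upper bounds of order $A$ and $A^2$. We make no claim about that channel. For the kernel problem we know of no earlier proof of either half of the $4/3$ law.

### 1.2 Notation and Basic Definitions

The pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ are iid with $\mathbf E|y|<\infty$. The law $P$ of $x$ has a bounded density $p$ and connected support. We write $\mathcal H$ for the Reproducing Kernel Hilbert Space (RKHS) of
$$k(x,x')=\exp\left(-\|x-x'\|^2/2\sigma^2\right).$$
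Its members vanish at infinity and satisfy $\|g\|_\infty\le\|g\|_{\mathcal H}$. They extend to entire functions, and convergence in $\mathcal H$ implies locally uniform convergence of the extensions (Steinwart et al., 2006). The space $\mathcal H_1$ is the RKHS of any bounded measurable kernel. Finally, $\Phi_t$ is the density of $\mathcal N(0,tI)$ and $a_+=\max(a,0)$.

**Definition 1 (Heteroscedastic Tube)** *Let $\nu\in(0,1)$ and $\lambda_1,\lambda_2>0$. The center $f=g_1+b$ and the margin $\varepsilon=g_2+\varepsilon_0$ are given by any minimizer, over $g_1\in\mathcal H_1$, $g_2\in\mathcal H$ and $b,\varepsilon_0\in\mathbb R$, of*
$$\frac{\lambda_1}2\|g_1\|^2+\frac{\lambda_2}2\|g_2\|^2+\nu m\varepsilon_0+\sum_{i=1}^m\Big[\big(y_i-f(x_i)-\varepsilon(x_i)\big)_++\big(f(x_i)-y_i-\varepsilon(x_i)\big)_+\Big].\tag{1}$$

This is program (30) of Takeuchi et al. with the slack variables eliminated. The term $\nu m\varepsilon_0$ is printed there with a minus sign, which would make the program unbounded. Their dual (31) corresponds to the sign used here.

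## 2. The Large Sample Limit

For $\theta\in(0,1)$ the one-class SVM minimizes, over $g\in\mathcal H$ and $r\in\mathbb R$,
$$J_m(g,r):=\frac12\|g\|^2+\frac1m\sum_{i=1}^m\big(r-g(x_i)\big)_+-\theta r,$$
and rejects the points where $g<r$. We write $J$ for the same functional with the average replaced by an expectation.

### 2.1 Loss Function

The link between the two methods is the identity
$$\tfrac12\big[(a-u)_++(-a-u)_+\big]=(-u)_++\tfrac12\big(|a|-|u|\big)_+,\tag{2}$$
which one checks separately for $u\ge0$ and $u<0$.

**Lemma 2 (Reduction)** *Let $\theta=\nu/2$, $\mu=\lambda_2/(2m)$ and $\delta_m=\frac\mu{2m}\sum_i|y_i|$. Set $g=\mu g_2$ and $r=-\mu\varepsilon_0$, so that $\mu\varepsilon=g-r$, and let*
$$T:=\frac{\lambda_1}{2\lambda_2}\|\mu g_1\|^2+\frac\mu{2m}\sum_{i=1}^m\big(|y_i-f(x_i)|-|\varepsilon(x_i)|\big)_+.$$
*Every minimizer of (1) satisfies $J_m(g,r)\le\min J_m+\delta_m$ and $T\le\delta_m$.*

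**Proof** By (2), the objective (1) multiplied by $\mu/(2m)$ equals $J_m(g,r)+T$. Take $f=0$ together with a minimizer of $J_m$. This choice has value at most $\min J_m+\delta_m$. Both claims follow because $T\ge0$. ■

### 2.2 Optimization Problem

**Lemma 3 (Population Solution)** *The functional $J$ has a unique minimizer $(g_\sigma,r_\sigma)$. Put $u_\sigma=g_\sigma-r_\sigma$ and $E_\sigma=\{u_\sigma<0\}$. Then:*

1. *The set $\{u_\sigma=0\}$ is Lebesgue null, and it meets the support of $P$.*
2. *$P(E_\sigma)=\theta$ and $g_\sigma=\int_{E_\sigma}k(x,\cdot)\,p(x)\,dx$.*
3. *With probability 1, every sequence with $J_m(g^{(m)},r^{(m)})-\min J_m\to0$ converges to $(g_\sigma,r_\sigma)$ in $\mathcal H\times\mathbb R$.*

**Proof** Both $J$ and $J_m$ are convex and continuous. They are bounded below by the coercive function $\frac12\|g\|^2+(r-\|g\|)_+-\theta r$, so minimizers exist.

The origin does not minimize $J$. Indeed, take $g=k(0,\cdot)$ and $r>0$ so small that $P(g<r)<\theta$. Then $\mathbf E(r-g)_+<\theta r$, and hence $J(tg,tr)<0$ for small $t>0$. At any point other than the origin, $g-r$ is a nonzero analytic function. Its zero set is then null, and $J$ is Gateaux differentiable there. Setting the derivative to zero gives claim 2 for every minimizer.

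Strict convexity in $g$ makes $g_\sigma$ unique. Suppose that $r_1<r_2$ were both optimal. By claim 2 the open set $\{r_1<g_\sigma<r_2\}$ would miss the support, while $\{g_\sigma<r_1\}$ and $\{g_\sigma\ge r_2\}$ would both meet it. This contradicts connectedness. Since $u_\sigma$ takes both signs on the support, connectedness also gives it a zero there.

Approximate minimizers of $J_m$ stay in a bounded set. On bounded sets $J_m\to J$ uniformly with probability 1, by the Rademacher bound for RKHS balls (Bartlett and Mendelson, 2002) and the Borel–Cantelli lemma. Hence $J(g^{(m)},r^{(m)})\to\min J$. The inequality $J(g,r)-\min J\ge\frac12\|g-g_\sigma\|^2$ gives $g^{(m)}\to g_\sigma$. Every limit point of $r^{(m)}$ is then optimal, and so equals $r_\sigma$. ■

**Theorem 4 (Limit of the Tube)** *Fix $\sigma$, let $\theta=\nu/2$, and assume $\lambda_2/m\to0$. With probability 1:*

1. *$\frac{\lambda_2}{2m}\varepsilon\to u_\sigma$ uniformly. Thus $\varepsilon\to-\infty$ on $E_\sigma$, and $\varepsilon\to+\infty$ almost everywhere else.*
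2. *$P\{x:\varepsilon(x)<0\}\to\nu/2$.*
3. *If also $\lambda_2=O(\lambda_1)$, the conditional probability given $x$ that a new target lies in the tube tends to $0$ on $E_\sigma$, and to $1$ almost everywhere else. The fraction of training points strictly inside the tube tends to $1-\nu/2$.*

**Proof** The law of large numbers gives $\delta_m\to0$. Claim 1 then follows from Lemmas 2 and 3, and claim 2 by dominated convergence.

If $\lambda_2=O(\lambda_1)$, then $T\to0$ implies $\mu g_1\to0$ uniformly. The second term of $T$ now shows that
$$\frac1m\sum_i\big(|\mu b|-|u_\sigma(x_i)|\big)_+\to0.$$
By Lemma 3 we have $P(|u_\sigma|<t)>0$ for every $t>0$, so $\mu b\to0$. Hence $\mu\big(\varepsilon(x)-|y-f(x)|\big)\to u_\sigma(x)$, uniformly over all $x$ and bounded $y$. Since $P(u_\sigma=0)=0$, both parts of claim 3 follow. ■

The theorem covers fixed $\lambda_1$ and $\lambda_2$. Claim 3 shows that the first item of Takeuchi et al. (2006, Theorem 8), read as an upper bound of $1-\nu$ on the fraction inside the tube, fails. Their second item counts violated constraints and is unaffected, because a point between two inverted boundaries violates two constraints.

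## 3. Narrow Kernels

We now study $E_\sigma$ as $\sigma\to0$, for an arbitrary $\theta\in(0,1)$. Put $q_\sigma=p\mathbf 1_{E_\sigma}$ and $\rho_\sigma=r_\sigma/(2\pi\sigma^2)^{d/2}$. Lemma 3 gives
$$u_\sigma=(2\pi\sigma^2)^{d/2}\;\Phi_{\sigma^2}*(q_\sigma-\rho_\sigma).\tag{3}$$
Since $u_\sigma$ takes both signs, $0<\rho_\sigma\le\|p\|_\infty$. Let $\rho_*\in(0,\|p\|_\infty)$ be the solution of $\int\min(p,\rho_*)=\theta$.

### 3.1 Distribution of the Rejected Mass

The $L^2$ convergence in the next proof is a population form of the result of Vert and Vert (2006).

**Lemma 5** *As $\sigma\to0$ we have $\rho_\sigma\to\rho_*$, and $P(E_\sigma\cap F)\to\int_F\min(p,\rho_*)$ for every Borel set $F$.*

**Proof** The set $Q=\{q:0\le q\le p,\ \int q=\theta\}$ is weakly compact in $L^2$. Let $U_\sigma=\Phi_{\sigma^2}*q_\sigma$ and $q_*=\min(p,\rho_*)$. For $q\in Q$,
$$\int U_\sigma(q-q_\sigma)=\int(U_\sigma-\rho_\sigma)(q-q_\sigma)\ge0,$$
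since the last integrand is nonnegative. So $q_\sigma$ minimizes the convex energy $\langle q,\Phi_{\sigma^2}*q\rangle$ on $Q$. In the same way $q_*$ is the unique minimizer of $\|q\|_2^2$ on $Q$. By Plancherel's theorem,
$$\|U_\sigma\|_2^2\le\langle q_\sigma,U_\sigma\rangle\le\langle q_*,\Phi_{\sigma^2}*q_*\rangle\le\|q_*\|_2^2.$$
A weak limit point of $q_\sigma$ is also one of $U_\sigma$. Its norm is therefore at most $\|q_*\|_2$, so it equals $q_*$. Thus $q_\sigma\to q_*$ weakly, which gives the second claim because $q_\sigma\le p$.

The norm bound also gives $U_\sigma\to q_*$ strongly, and hence in $P$-probability. Finally $P(U_\sigma<\rho_\sigma)=\theta$, whereas $P(q_*<\rho_*)<\theta$ and $P(q_*\le\rho_*)=1$. This forces $\rho_\sigma\to\rho_*$. ■

Where $p>\rho_*$, the machine thus rejects a local fraction $\rho_*/p$ of the inputs, strictly between 0 and 1. The rejected and accepted points must be interleaved, and we next bound the scale on which this happens.

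### 3.2 Oscillation Below the Bandwidth

Where $p>\rho_\sigma$, the function $q_\sigma-\rho_\sigma$ and its smoothed version (3) have opposite signs. This property alone forces rapid oscillation. The proof conjugates the convolution by exponential weights, an idea familiar from Combes and Thomas (1973).

**Lemma 6 (Opposite Signs)** *For $\kappa\in(0,1]$ there are $c,C,D_0>0$, depending only on $d$ and $\kappa$, with the following property. Let $|\eta|\le1$ on $\mathbb R^d$, let $u=\Phi_1*\eta$, and let $D\ge D_0$. Suppose that $\eta u\le0$ and $|\eta|\ge\kappa$ almost everywhere on the cube $x_0+[-D,D]^d$. Then:*

1. *$|u(x_0)|\le\exp(-cD^{2/3})$.*
2. *Within distance $CD^{-1/3}$ of $x_0$, the function $\eta$ takes each sign on a set of positive measure.*

**Proof** Take $x_0=0$ and $a=D^{-1/3}\le1$. Let $w(x)=1/\prod_j\cosh(ax_j)$. Then $1/w(x)$ is the average of $e^{\langle v,x\rangle}$ over $v\in\{\pm a\}^d$. Put $\zeta_v(x)=e^{\langle v,x\rangle/2}w(x)\eta(x)$. The average of $\|\zeta_v\|_2^2$ over $v$ is $\int w\eta^2\le(\pi/a)^d$.

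Write $\eta=(1/w)\cdot w\eta$ inside the convolution and symmetrize in the two variables. This gives
$$\int w\eta u=2^{-d}\sum_v\iint\zeta_v(x)\,\Phi_1(x-x')\cosh\frac{\langle v,x-x'\rangle}2\,\zeta_v(x')\,dx\,dx'.$$
The convolution kernel here has Fourier transform $e^{\|v\|^2/8-\|\xi\|^2/2}\cos(\langle v,\xi\rangle/2)$. This can be negative only if $\|\xi\|\ge\pi/(a\sqrt d)$. Therefore
$$\int w\eta u\ge-Ca^{-d}\exp\big(-\pi^2/(2da^2)\big).$$
On the cube we have $\eta u\le-\kappa|u|$. Outside it $|\eta u|\le1$, and $w$ has mass at most $Ca^{-d}e^{-aD}$ there. Since $a^{-2}=aD=D^{2/3}$, we obtain
$$\kappa\int_{[-D,D]^d}w|u|\le CD^{d/3}\exp(-cD^{2/3}).$$
The function $u$ is bounded by 1 and is 1-Lipschitz. Integrating over the ball of radius $|u(0)|/2$ shows that the left side is at least a constant times $|u(0)|^{d+1}$. Claim 1 follows after adjusting $c$ and $D_0$.

For claim 2 let $H(t)=(\Phi_t*\eta)(0)$. This function is holomorphic on $\operatorname{Re}t>0$, with $|H(t)|\le(|t|/\operatorname{Re}t)^{d/2}$. For $t\in[1,2]$ we have $H(t)=\mathbf E\,u(\sqrt{t-1}\,Z)$, where $Z$ is standard normal. Apply claim 1, with $D/2$ in place of $D$, at every point of $[-D/2,D/2]^d$. Together with the Gaussian tail bound this gives
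$$|H|\le e^{-L}\ \text{ on }[1,2],\qquad L=c'D^{2/3}.$$

Fix $t_0\in(0,1/2]$. The function $H(t)\,(t_0/(2t))^{d/2}$ has modulus at most 1 on the half-plane $\operatorname{Re}t>t_0/2$, and at most $e^{-L}$ on $[1,2]$. Let $\omega$ be the harmonic measure of the slit $[1,2]$ in this half-plane with the slit removed. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|H(t_0)|\le2^{d/2}e^{-L\omega(t_0)}$.

Comparison with the half-plane $\operatorname{Re}t>1/4$ shows that $\omega(1/2)\ge\omega_0$ for an absolute constant $\omega_0>0$. Harnack's inequality in the disc with center $1/2$ and radius $(1-t_0)/2$ then gives $\omega(t_0)\ge\omega_0t_0/2$. Choosing $t_0=C_1/L$ with $C_1$ large, we get $|H(t_0)|\le\kappa/2$.

Now choose $R$ with $\Pr(\|Z\|>R)<\kappa/4$. For large $D$, the ball of radius $R\sqrt{t_0}$ lies in the cube. If $\eta$ had one sign almost everywhere on this ball, then $|H(t_0)|\ge\kappa-2\Pr(\|Z\|>R)>\kappa/2$. This is a contradiction, and $R\sqrt{t_0}=CD^{-1/3}$. ■

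**Theorem 7 (Fine Structure)** *Suppose that $p\ge\rho_*+\delta$ on an open set $\Omega$, where $\delta>0$, and let $\Omega'\subset\Omega$ be compact. There is a constant $C$ such that, for all small $\sigma$, every ball of radius $C\sigma^{4/3}$ centered in $\Omega'$ meets both $\{u_\sigma<0\}$ and $\{u_\sigma>0\}$.*

**Proof** Let $\eta(x)=(q_\sigma(\sigma x)-\rho_\sigma)/\|p\|_\infty$. By (3) and Lemma 5, the hypotheses of Lemma 6 hold on $\Omega/\sigma$ for small $\sigma$, with $\kappa$ independent of $\sigma$. Around each point of $\Omega'/\sigma$ we may take $D$ proportional to $1/\sigma$. In the original units the radius in Lemma 6 is then of order $\sigma\cdot\sigma^{1/3}$. The zero set of $u_\sigma$ is null, so both strict signs occur. ■

For a continuous density, Theorem 7 applies near every global mode, however small $\theta$ is.

## 4. Counting the Inverted Intervals

We now show that in one dimension the oscillation is no faster than Lemma 6 requires. That lemma is also an input to the upper bound. It makes the sum of squared gaps between sign changes small, and we show that this sum limits how closely the sign changes can be packed. In Sections 4.1 and 4.2 we take $d=1$ and $\sigma=1$, and write $\phi(t)=k(t,\cdot)$.

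### 4.1 A Bound on Kernel Determinants

For strictly increasing $s,t\in\mathbb R^n$ let $\Delta(s,t)=\det[k(s_i,t_j)]$. The Gaussian kernel is strictly totally positive, which means that $\Delta(s,t)>0$ for all such $s,t$ (Karlin, 1968). We need a quantitative version with no loss in $n$.

**Lemma 8** *For all strictly increasing $s,t\in\mathbb R^n$,*
$$e^{-\|s-t\|^2/2}\le\frac{\Delta(s,t)}{\sqrt{\Delta(s,s)\Delta(t,t)}}\le1.$$

**Proof** The upper bound is the Cauchy–Schwarz inequality for the exterior products $\phi(s_1)\wedge\dots\wedge\phi(s_n)$ and $\phi(t_1)\wedge\dots\wedge\phi(t_n)$.

For the lower bound let $F=\log\Delta$ and $M_{ij}=\partial^2F/\partial s_i\partial t_j$. We claim that $M$ is doubly stochastic.

Obtain $s'$ and $t'$ by slightly increasing $s_i$ and $t_j$. The Desnanot–Jacobi identity gives
$$\Delta(s,t)\Delta(s',t')-\Delta(s',t)\Delta(s,t')=\Delta(s\cup s',t\cup t')\,\Delta(s\cap s',t\cap t')>0.$$
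Here unions and intersections are listed in increasing order, and an empty determinant is 1. Letting the increments tend to zero yields $M_{ij}\ge0$.

Next, $\Delta(s,t)=e^{-\|s\|^2/2-\|t\|^2/2}\det[e^{s_it_j}]$. Translating all the $t_j$ together shows that $\sum_j\partial F/\partial t_j=\sum_is_i-\sum_jt_j$. Differentiating in $s_i$, we find that each row of $M$ sums to 1. By symmetry so does each column.

A doubly stochastic matrix has operator norm at most 1. With $h=t-s$, it follows that
$$F(s,s)+F(t,t)-2F(s,t)=\int_0^1\!\!\int_0^1h^\top M(s+ah,s+a'h)\,h\;da\,da'\le\|h\|^2.\qquad■$$

### 4.2 Alternating Kernel Expansions

**Lemma 9** *Let $t_1<\dots<t_N$, with $N\ge4$, have kernel matrix $K$. Put $\alpha_j=(-1)^{j+1}$ and $S=\sum_{j<N}(t_{j+1}-t_j)^2$. Suppose that*
$$\alpha_j(K\alpha)_j\le0\quad\text{for }1<j<N.\tag{4}$$
*Then the number of points $t_j$ in any interval of length $\ell$ is at most*
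$$3+\max\left\{2e^3\ell^2,\ 9S+\log\frac8{\alpha^\top K\alpha}\right\}.$$

**Proof** Let $I$ be any set of three indices. Let $V$ be the largest distance from a vector $\phi(t_j)$, $j\in I$, to the span of $\{\phi(t_i):i\notin I\}$. The main step is to prove
$$\alpha^\top K\alpha\le8e^{9S}V.\tag{5}$$

Put $z_j=\alpha_j(K\alpha)_j$ and $B_{ij}=\alpha_i\alpha_j(K^{-1})_{ij}$, so that $Bz=\vec1$. By (4) we have $z_1+z_N\ge\alpha^\top K\alpha$. After a reflection we may assume $z_N\ge\alpha^\top K\alpha/2$.

Write $B[R,R']$ for the minor of $B$ with rows $R$ and columns $R'$, and let $B[R]=B[R,R]$. Jacobi's formula for the minors of an inverse gives
$$B[R,R']=\Delta(t_{R^c},t_{R'^c})/\det K.$$
Suppose that $|R|=|R'|=l\le3$. The $i$-th elements of $R^c$ and of $R'^c$ both lie in $\{i,\dots,i+l\}$. Hence $\|t_{R^c}-t_{R'^c}\|^2\le\sum_i(t_{i+l}-t_i)^2\le9S$. With $\beta=e^{9S/2}$, Lemma 8 yields
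$$\beta^{-1}\sqrt{B[R]B[R']}\le B[R,R']\le\sqrt{B[R]B[R']}.\tag{6}$$
Ratios of Gram determinants are squared distances, so for $j\in R$,
$$\frac{B[R\setminus\{j\}]}{B[R]}=\operatorname{dist}^2\big(\phi(t_j),\operatorname{span}\{\phi(t_i):i\notin R\}\big).\tag{7}$$
This ratio is always at most 1. It is at most $V^2$ when $R\subset I$.

Consider the $3\times3$ determinant with rows $I$ and columns $B_{\cdot1},\vec1,B_{\cdot N}$. Since $\vec1=Bz$, it equals $\sum_{1<i<N}z_iB[I,\{1,i,N\}]$. All the terms of this sum are nonpositive, so there is no cancellation. Expanding along the middle column instead, and using (6) and (7), we bound its modulus by $3V\sqrt{B[I]B[\{1,N\}]}$. The lower bound in (6) now gives
$$\sum_{1<i<N}|z_i|\sqrt{B[\{1,i,N\}]}\le3\beta V\sqrt{B[\{1,N\}]}.\tag{8}$$

Next take $I'=\{j,j'\}\subset I$ with $j<j'$. The $2\times2$ determinant with rows $I'$ and columns $B_{\cdot1},\vec1$ is
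$$B_{j1}-B_{j'1}=z_NB[I',\{1,N\}]+\sum_{1<i<N}z_iB[I',\{1,i\}].$$
Let $W=\sqrt{B[I']B[\{1,N\}]}$. We bound the three parts of this equation.

- The left side is at most $B_{j1}\le\sqrt{B[\{j\}]B[\{1\}]}\le VW$, by (6) and (7).
- The first term on the right is at least $z_NW/\beta$, by (6).
- In the sum, $B[I',\{1,i\}]\le\sqrt{B[I']B[\{1,i,N\}]}$, by (6) and (7). So by (8) the sum has modulus at most $3\beta VW$.

Hence $z_N\le4\beta^2V$, which proves (5).

Finally, suppose that an interval of length $\ell$ contains $n+3$ of the points, where $n>2e^3\ell^2$. Let $I$ consist of three of them. Let $g\in\mathcal H$ have norm 1 and vanish at all $t_i$ with $i\notin I$. Differentiating the reproducing property gives $\|g^{(n)}\|_\infty^2\le(2n-1)!!\le2^nn!$. The function $g$ has $n$ zeros in the interval. By the remainder formula for polynomial interpolation, for $j\in I$,
$$|g(t_j)|\le\frac{\ell^n\sqrt{2^nn!}}{n!}\le\left(\frac{2e\ell^2}n\right)^{n/2}\le e^{-n}.$$
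Taking the supremum over $g$ gives $V\le e^{-n}$. By (5), $n\le9S+\log(8/\alpha^\top K\alpha)$. ■

### 4.3 The 4/3 Law

We now take the inputs to be uniform on $[-1,1]$, as in the artificial example of Takeuchi et al. (2006, Section 1.3.1).

**Theorem 10 (Number of Inverted Intervals)** *Let $P$ be uniform on $[-1,1]$ and let $\theta\in(0,1)$. There are $c,C,\sigma_0>0$, depending only on $\theta$, such that for every $\sigma\le\sigma_0$:*

1. *The number of connected components of $E_\sigma\cap[-1,1]$ lies between $c\sigma^{-4/3}$ and $C\sigma^{-4/3}$.*
2. *With probability 1, for all large $m$, the same bounds hold for the part of $[-1,1]$ rejected by the one-class SVM.*
3. *Let $\theta=\nu/2$ and $\lambda_2/m\to0$. With probability 1, for all large $m$, the same bounds hold for $\{x\in[-1,1]:\varepsilon(x)<0\}$.*

**Proof** Let $A=1/\sigma$, and let $E\subset[-A,A]$ be the set $E_\sigma\cap[-1,1]$ dilated by the factor $A$. Put $\eta=\mathbf 1_E-2\rho_\sigma$ and $u=\Phi_1*\eta$. By (3), $u(x)$ is a positive multiple of $u_\sigma(\sigma x)$. By Lemma 5, $2\rho_\sigma\to\theta$. So for large $A$, Lemma 6 applies on $[-A,A]$ with $\kappa=\min(\theta,1-\theta)/2$.

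Since $u$ is analytic, the closure of $E$ is a finite union $[t_1,t_2]\cup\dots\cup[t_{N-1},t_N]$ with $t_1<\dots<t_N$. We show that $N$ is of order $A^{4/3}$.

*Lower bound.* By Lemma 6, every point of $[-A/2,A/2]$ lies within $CA^{-1/3}$ of some $t_j$. Hence $N\ge cA^{4/3}$.

*Squared gaps.* Consider a gap $(t_j,t_{j+1})$ whose midpoint has distance $D$ from $\{\pm A\}$. Its length is at most $2D$. The function $\eta$ is constant almost everywhere on it, so for $D\ge D_0$ Lemma 6 bounds its length by $2CD^{-1/3}$. Every $x$ in the gap satisfies $A-|x|\le2D$. In all cases, then, the gap containing $x$ has length at most $C'(1+A-|x|)^{-1/3}$. Integrating over $x$ gives
$$S=\sum_j(t_{j+1}-t_j)^2\le C''A^{2/3}.$$

*Upper bound.* With the kernel of unit bandwidth,
$$\sqrt{2\pi}\,u'(x)=\sum_j\alpha_jk(t_j,x),\qquad\alpha_j=(-1)^{j+1}.$$
For $1<j<N$ the point $t_j$ lies in $(-A,A)$. There $u$ passes from positive to negative if $j$ is odd, and from negative to positive if $j$ is even. Thus $\alpha_ju'(t_j)\le0$, which is condition (4).

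Moreover $u(t_2)=0$, and $u(2A)\le-\theta/2$ for large $A$. The mean value theorem gives
$$\alpha^\top K\alpha\ge2\pi\|u'\|_\infty^2\ge\big(\theta/(6A)\big)^2.$$
Apply Lemma 9 with $\ell=A^{1/3}$. Every interval of this length contains $O(A^{2/3})$ of the points $t_j$. Since $O(A^{2/3})$ such intervals cover $[-A,A]$, we obtain $N=O(A^{4/3})$.

*Components.* The derivative $u'$ is a Gaussian times a sum of $N$ real exponentials. It therefore has at most $N-1$ real zeros, counted with multiplicity. By Rolle's theorem $u$ has at most $N$. So $E$ has between $N/2$ and $N+1$ components, which proves claim 1.

For claims 2 and 3, Lemmas 2 and 3 show that the relevant pair $(g,r)$ converges to $(g_\sigma,r_\sigma)$. Hence $g-r\to u_\sigma$ locally uniformly on $\mathbb C$. The $N/2$ intervals above contain points where $u<0$ and are separated by points where $u>0$. These strict signs persist for large $m$, giving at least $N/2$ components. By Hurwitz's theorem $g-r$ eventually has at most $N$ zeros in $[-1,1]$, giving at most $N+1$ components. ■

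## 5. Discussion and Extensions

For a fixed Gaussian kernel and $\lambda_2=o(m)$, the sign of the fitted margin is asymptotically determined by the inputs alone. This gives a stronger reason for the preference of Takeuchi et al. for separate quantile estimates, which do yield consistent estimates of scale (Hable and Christmann, 2011).

**Repairing the Tube** The cause of the failure is that (1) charges only for the offset $\varepsilon_0$. Suppose that $\nu m\varepsilon_0$ is replaced by $\nu\sum_i\varepsilon(x_i)$. Writing $l_\tau$ for the pinball loss, we have the familiar interval score identity
$$(y-f-\varepsilon)_++(f-y-\varepsilon)_++\nu\varepsilon=l_{1-\nu/2}\big(y-(f+\varepsilon)\big)+l_{\nu/2}\big(y-(f-\varepsilon)\big).$$
The modified program is therefore a joint quantile regression at the levels $\nu/2$ and $1-\nu/2$.

**Novelty Detection** Used with its own threshold, the population one-class SVM does not approach a density level set as $\sigma\to0$. By Lemma 5, a probability mass of $\rho_*\operatorname{vol}\{p>\rho_*\}$ is rejected inside the region of highest density. In this limit, moving the threshold below the plateau as in Vert and Vert (2006) is necessary.

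**Future Work** Our results let $m\to\infty$ before $\sigma\to0$, and give no sample size at which the pattern appears. By Lemma 6 its amplitude in the interior is at most $\exp(-c\sigma^{-2/3})$. We therefore expect the tube to show the finest intervals only when $\lambda_2/m$ is extremely small. Joint limits in $m$, $\lambda_2$ and $\sigma$ are not treated here. We also leave open the leading constant in Theorem 10, and the sharpness of Theorem 7 for $d\ge2$, where total positivity is not available.
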